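# On the nonlinear systems that are silent under discrete prolate spheroidal excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete prolate spheroidal sequences (DPSSs) have been proposed as simultaneous narrowband probes of nonlinear systems. This work determines which Volterra systems, of finite order and finite memory, respond to such a probe with zero output. The DPSS length must exceed an explicit threshold, which is linear in the memory and independent of the half-bandwidth $W$. Every $W\in(0,\frac12)$ is allowed, with a necessary restriction on the DPSS orders at $W=\frac14$. Under these conditions the silent systems are exactly the algebraic consequences of Slepian's three-term recurrence. It follows that one noise-free record determines every linear kernel exactly, however strong the nonlinearity. The number of identifiable kernel combinations grows linearly with the memory, and its slope is found exactly. In continuous time, the prolate spheroidal wave functions of a given bandwidth, their first derivatives and all their real translates are shown to be algebraically independent. Sensitivity to noise is not treated.

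## I. Introduction

When a system must be stimulated gently, as in neural engineering, it is attractive to excite all of its inputs at once with narrowband signals. Lepage and Ching [1] proposed placing a different DPSS on each input of a Volterra system. They estimated the higher-order responses and argued that an inner product with the output approximately isolates each linear connection. They also expected the method to reveal little about the nonlinear dynamics.

Those estimates concern the size of the responses. They leave open which information the output contains at all. Can a nonzero system be completely silent under DPSS input? Can a nonlinear interaction between two channels exactly imitate a linear connection from a third? Both questions ask for the polynomial relations among the DPSSs and their delays.

This paper finds those relations for finite order and memory. Contributions 1–3 assume that the length $N$ exceeds an explicit threshold, and that $W\ne\frac14$ or the orders satisfy condition (H) below. The contributions are:

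1. A proof that every silent system is generated by the three-term recurrence (Theorem 1). No nonzero two-tap system is silent, but there is a silent time-invariant system with two inputs and three taps (Theorem 2).
2. The number of identifiable parameter combinations (Theorem 3). For a time-invariant system with $M$ inputs and $L$ taps, each order $q\ge2$ contributes $q\binom{2M+q-1}{q}L+O_{M,q}(1)$, out of $\binom{ML+q-1}{q}$ coefficients.
3. An exact counterpart of the approximate orthogonality in [1]: inner-product detectors that return the linear kernels with no nonlinear bias (Theorem 4).
4. The algebraic independence of the continuous-time prolate functions of one bandwidth, their first derivatives and their real translates (Theorem 5).

Persistent excitation of Volterra filters is understood for random and pseudorandom multilevel inputs [4]. In the one-shot theory of [5], the degenerate inputs form the zero set of an analytic function. Linear independence of squared eigenfunctions is likewise known generically, for the Dirichlet Laplacian [6]. Generic statements do not decide the matter for a prescribed input such as a DPSS.

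It is known that the index can be eliminated from a recurrence with polynomial coefficients, leaving a time-invariant nonlinear relation [7], [8]. The examples in Theorem 2 use this idea. The new point is the converse, that there are no other relations. Since a DPSS has finite support, it does satisfy further relations of high degree, so the converse has to be quantitative.

The proof adapts the determinant method of Shidlovskii [9], with a count of zeros and poles in the spirit of [10]. One step is the classical root-multiplicity criterion for binary forms [11]. Theorem 5 follows the differential Galois approach to algebraic independence [12], [13]. The behavior of the prolate equation at infinity is studied in [14]. I have not found Theorems 1–5 in the literature.

Section II fixes notation. Sections III and IV classify the silent systems and count the responses. Section V treats identification, and Section VI discusses limitations. Longer calculations appear in the appendices.

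## II. Background & Preliminaries

Table I lists the quantities used throughout.

**Table I. Key parameters**

| Symbol | Description |
|---|---|
| $N\ge3$, $W$ | DPSS length and half-bandwidth; $\omega=2\pi W\in(0,\pi)$ |
| $M\ge1$, $Q\ge1$, $L\ge2$ | Number of inputs, Volterra order, number of taps |
| $d\ge0$ | Degree of polynomial drift in the kernels |
| $D$ | $\binom{2M+Q}{Q}$, the number of monomials of degree at most $Q$ in $2M$ variables |
| $R$ | $\sum_{q=1}^Q q\binom{2M+q-1}{q}$, the sum of their degrees |
| $n_0$ | $R(L+D-3)+D(d+1)$ |

### A. Discrete Prolate Spheroidal Sequences

The following facts are from [2]. The DPSSs $v^{(0)},\dots,v^{(N-1)}$, taken to be zero outside $[0,N-1]$, satisfy

$$\sum_{s=0}^{N-1}\frac{\sin\omega(t-s)}{\pi(t-s)}\,v^{(k)}_s=\lambda_kv^{(k)}_t,\qquad 0\le t\le N-1. \tag{1}$$

The diagonal entry is $\omega/\pi$, and $1>\lambda_0>\dots>\lambda_{N-1}>0$. Put

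$$a(t)=\tfrac12t(N-t),\qquad b(t)=\left(t-\tfrac{N-1}2\right)^2\cos\omega .$$

There are real numbers $\theta_k$ such that

$$a(t)v^{(k)}_{t-1}+(b(t)-\theta_k)v^{(k)}_t+a(t+1)v^{(k)}_{t+1}=0. \tag{2}$$

Since $a(0)=a(N)=0$, this holds for every integer $t$. When $W=\frac14$ there is an additional symmetry,

$$\lambda_{N-1-k}=1-\lambda_k,\qquad v^{(N-1-k)}_t=\pm(-1)^tv^{(k)}_t. \tag{3}$$

Input $m$ receives $v^{(k_m)}$, where $k_1,\dots,k_M$ are distinct. The symmetry (3) is excluded by the following condition.

> **(H)** Either $W\neq\frac14$, or $k_m+k_{m'}\ne N-1$ for all $m,m'$, including $m=m'$.

Condition (H) is automatic when every $\lambda_{k_m}>\frac12$, as in [1].

### B. Finite Volterra Expansion

Output channels can be treated separately, so one is considered. A *system* is a complex polynomial $P(t,\mathbf x)$ in $t$ and the variables $x_{m,j}$, $1\le m\le M$, $0\le j<L$. Its degree is at most $Q$ in $\mathbf x$ and at most $d$ in $t$. Its output is

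$$y_t=P\Big(t,\big(v^{(k_m)}_{t-j}\big)_{m,j}\Big).$$

The case $d=0$ is the usual time-invariant Volterra system, and the coefficient $\gamma^{(1)}_{m,j}$ of $x_{m,j}$ is its linear kernel. The times $L-1\le t\le N-1$ are called *steady-state* times. A system has *multidegree* $\mathbf q=(q_1,\dots,q_M)$ if it is homogeneous of degree $q_m$ in the variables of each input $m$.

**Definition 1 (Silent System).** A system is silent if $y_t=0$ for all $t\in\mathbb Z$.

For $1\le j\le L-2$, let

$$G_{m,j}=a(t-j)x_{m,j+1}+(b(t-j)-\theta_{k_m})x_{m,j}+a(t-j+1)x_{m,j-1}.$$

Let $\mathcal I\subset\mathbb C[t,\mathbf x]$ be the ideal that these generate, so that $\mathcal I=0$ when $L=2$. By (2), every element of $\mathcal I$ is silent. Each generator has a multidegree. Therefore a polynomial belongs to $\mathcal I$ exactly when each of its multihomogeneous parts does.

## III. Silent Systems for DPSS Input

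The first step is to solve (2) on a shifted lattice $z+\mathbb Z$. For $t\in\mathbb Z$ define the rational functions

$$C_{m,t}(z)=\sum_{s=0}^{N-1}v^{(k_m)}_s\frac{\cos\omega(t-s)}{z+t-s},\qquad S_{m,t}(z)=\sum_{s=0}^{N-1}v^{(k_m)}_s\frac{\sin\omega(t-s)}{z+t-s}.$$

Introduce variables $\alpha_m,\beta_m$, and put

$$u_{m,t}=\alpha_mC_{m,t}+\beta_mS_{m,t},\qquad \phi_t(z)=P\big(z+t,(u_{m,t-j}(z))_{m,j}\big).$$

Thus $\phi_t$ is a rational function of $z$ with values in $\mathcal P$, the $D$-dimensional space of polynomials of degree at most $Q$ in $(\boldsymbol\alpha,\boldsymbol\beta)$. Its poles are integers.

**Lemma 1 (Shifted Solutions).** Let $L\le N$ and $c_m=\pi\lambda_{k_m}-\omega$.

(a) As sequences in $t$, $C_{m,t}$ and $S_{m,t}$ satisfy (2) with its coefficients evaluated at $z+t$ in place of $t$. On any two consecutive indices they are independent over $\mathbb C(z)$.

(b) The functions $zC_{m,t}$ and $S_{m,t}$ are regular at $z=0$. If $0\le t\le N-1$, their values there are $v_t^{(k_m)}$ and $c_mv_t^{(k_m)}$. Otherwise $C_{m,t}$ itself is regular at $0$.

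(c) $\phi_0=0$ if and only if $P\in\mathcal I$.

The proof is in Appendix A.

The group $\mathcal G=SL_2(\mathbb C)^M$ acts on $\mathcal P$ by linear substitution in the pairs $(\alpha_m,\beta_m)$. It therefore acts on the exterior powers $\bigwedge^r\mathcal P$. Two of its elements are needed:

$$\begin{aligned}
g&:(\alpha_m,\beta_m)\mapsto(\alpha_m\cos\omega+\beta_m\sin\omega,\ \beta_m\cos\omega-\alpha_m\sin\omega),\\
B_z&:(\alpha_m,\beta_m)\mapsto(z\alpha_m-c_m\beta_m,\ \beta_m/z).
\end{aligned}$$

The addition formulas for sine and cosine give

$$\phi_{t+1}(z)=g\,\phi_t(z+1). \tag{4}$$

Moreover,

$$B_zu_{m,t}=\alpha_m\,zC_{m,t}+\beta_m\,\frac{S_{m,t}-c_mzC_{m,t}}{z}. \tag{5}$$

By Lemma 1(b), (5) is regular at $z=0$ whenever $0\le t\le N-1$.

The Lie algebra of $\mathcal G$ acts through $\mathsf e_m=\alpha_m\partial_{\beta_m}$, $\mathsf f_m=\beta_m\partial_{\alpha_m}$ and $\mathsf h_m=[\mathsf e_m,\mathsf f_m]$. The eigenvalues of $\mathsf h=\sum_m\mathsf h_m$ are called *weights*. The weight of a wedge product of monomials is its total $\boldsymbol\alpha$-degree minus its total $\boldsymbol\beta$-degree.

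**Lemma 2 (Separation of Channels).** If the numbers $\mu_m^2$ are distinct and nonzero, then the Lie algebra generated by $\sum\mu_m\mathsf e_m$ and $\sum\mu_m\mathsf f_m$ contains every $\mathsf e_m$ and $\mathsf f_m$.

*Proof.* The bracket of the generators is $\sum\mu_m^2\mathsf h_m$. Repeated brackets with this element give nonzero multiples of $\sum\mu_m^{2i+1}\mathsf e_m$ and $\sum\mu_m^{2i+1}\mathsf f_m$ for all $i\ge0$. Invert the resulting Vandermonde matrix. ∎

**Lemma 3 (Pole or Invariant).** Assume (H). Let $\xi\in\bigwedge^r\mathcal P$ be an eigenvector of $g$. Then $\xi$ has a nonzero component of weight at most $0$. Furthermore, either $B_z\xi$ has a pole at $z=0$, or $\xi$ is fixed by $\mathcal G$.

*Proof.* Put $\mathsf f_c=\sum c_m\mathsf f_m$. Then $B_z=z^{\mathsf h}\exp(-z\mathsf f_c)$. If $\xi$ has a nonzero component $\xi_\mu$ of weight $\mu<0$, the weight-$\mu$ component of $B_z\xi$ is $z^\mu(\xi_\mu+O(z))$, and both claims hold.

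Suppose that all weights of $\xi$ are nonnegative. Under the diagonal copy of $SL_2$, decompose $\bigwedge^r\mathcal P$ into spaces of binary forms. A nonzero component $F(\alpha,\beta)$ of $\xi$, of degree $n$, is divisible by $\alpha^{\lceil n/2\rceil}$. It is an eigenvector of $g$, so it is also divisible by the same powers of

$$\alpha\cos\omega+\beta\sin\omega\quad\text{and}\quad\alpha\cos2\omega+\beta\sin2\omega .$$

If $\omega\ne\pi/2$, these three linear forms are pairwise nonproportional. This forces $n=0$, so $\xi$ is fixed by the diagonal $SL_2$. If $\omega=\pi/2$, then $F$ is a multiple of $(\alpha\beta)^{n/2}$. In both cases $\xi$ has weight $0$, which proves the first claim.

The weight $-2$ component of $B_z\xi$ is now $-z^{-1}\mathsf f_c\xi$. Hence there is a pole unless $\mathsf f_c\xi=0$. Assume this equation, and set

$$\mu_m=\begin{cases}c_m+\omega=\pi\lambda_{k_m},&\omega\ne\pi/2,\\ c_m=\pi(\lambda_{k_m}-\frac12),&\omega=\pi/2.\end{cases}$$

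Then $\sum\mu_m\mathsf f_m$ annihilates $\xi$, using diagonal invariance in the first case. In both cases $\xi$ is an eigenvector of the quarter turn $(\alpha_m,\beta_m)\mapsto(\beta_m,-\alpha_m)$, which conjugates $\mathsf f_m$ to $-\mathsf e_m$. So $\sum\mu_m\mathsf e_m$ also annihilates $\xi$.

The $\mu_m^2$ are distinct and nonzero, by the strict ordering of the $\lambda_k$, together with (3) and (H). Lemma 2 and the connectedness of $\mathcal G$ show that $\mathcal G$ fixes $\xi$. ∎

**Theorem 1 (Classification of Silent Systems).** Assume (H) and $N\ge n_0+L-1$. For a system $P$ of order at most $Q$, with $L$ taps and drift degree at most $d$, the following are equivalent:

1. $P\in\mathcal I$;
2. $P$ is silent;
3. the output vanishes at $n_0$ consecutive steady-state times.

*Proof.* Only $3\Rightarrow1$ needs proof. Suppose that $P\notin\mathcal I$ and that the output vanishes at $n$ consecutive steady-state times. It will be shown that $n<n_0$.

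*Step 1: a scalar determinant.* By Lemma 1(c), $\phi_0\ne0$. Let $r\le D$ be maximal such that $\phi_0,\dots,\phi_{r-1}$ are independent over $\mathbb C(z)$, and put

$$\Pi_t=\phi_t\wedge\dots\wedge\phi_{t+r-1}.$$

By maximality and (4), $\Pi_1(z)=g\Pi_0(z+1)$ is a rational multiple of $\Pi_0(z)$.

Write $\Pi_0$ in an eigenbasis of $g$. The ratio $\rho$ of any two nonzero coordinates has $\rho(z+1)/\rho(z)$ equal to a ratio of their eigenvalues. Letting $z\to\infty$ shows that these eigenvalues agree. Then $\rho$ is rational and periodic, hence constant. Consequently

$$\Pi_t(z)=\zeta^t\,\Delta(z+t)\,\xi\qquad(t\in\mathbb Z), \tag{6}$$

where $\Delta\ne0$ is a scalar rational function, $\xi\neq0$ is constant, and $g\xi=\zeta\xi$.

By Lemma 3, some wedge of monomials occurs in $\xi$ whose total degree $\ell$ is at least twice its $\boldsymbol\alpha$-degree. Its monomials are distinct, so $\ell\le R$.

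*Step 2: poles.* The poles of $\Delta$ are integers. The function $\Pi_t$ involves $u_{m,s}$ only for $s$ in the window $[t-L+1,\,t+r-1]$. There are three cases.

- The window is disjoint from $[0,N-1]$. Then $\Pi_t$ is regular at $0$, so $\Delta$ is regular at $t$.
- The window lies in $[0,N-1]$. By (5), $B_z\Pi_t(z)$ is regular at $0$. By Lemma 3, $B_z\xi$ has a pole or equals $\xi$. So (6) again shows that $\Delta$ is regular at $t$.
- The window contains $\{-1,0\}$ or $\{N-1,N\}$. There are at most $2(L+r-2)$ such $t$. By Lemma 1(b), the substitution $\boldsymbol\alpha\mapsto z\boldsymbol\alpha$ makes $\Pi_t$ regular at $0$. The coordinate chosen in Step 1 shows that the pole of $\Delta$ at $t$ has order at most $\ell/2$.

Thus $\Delta$ has at most $\ell(L+r-2)$ poles, counted with multiplicity.

As $z\to\infty$, the coefficient in $\phi_t$ of a monomial of degree $q$ is $O(z^{d-q})$. The same coordinate therefore gives $\Delta(z)=O(z^{rd-\ell})$. It follows that the number of zeros of $\Delta$ is at most

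$$\ell(L+r-3)+rd\ \le\ R(L+D-3)+Dd. \tag{7}$$

*Step 3: zeros.* Let $t,\dots,t+r-1$ be steady-state times at which the output vanishes. The window of $\Pi_t$ then lies in $[0,N-1]$. The claim is that $\Delta(t)=0$.

If $B_z\xi$ has a pole, this follows from (6) and the regularity of $B_z\Pi_t$. Otherwise $\mathcal G$ fixes $\xi$. Let $F_i\in\mathcal P$ be the value of $B_z\phi_{t+i}(z)$ at $z=0$. By (5) and (6),

$$F_0\wedge\dots\wedge F_{r-1}=\zeta^t\Delta(t)\xi,\qquad F_i(\mathbf1,\mathbf0)=y_{t+i}=0 .$$

If $\Delta(t)\ne0$, the $F_i$ span a nonzero $\mathcal G$-invariant subspace of $\mathcal P$. Its elements vanish at $(\mathbf1,\mathbf0)$, and hence on the whole $\mathcal G$-orbit of that point. The orbit is dense in $\mathbb C^{2M}$, which is a contradiction.

So $\Delta$ has at least $n-r+1$ zeros. Comparison with (7) gives $n\le n_0-1$. ∎

**Remark 1 (Necessity of (H)).** If (H) fails, (3) shows that $x_{m,0}^2-x_{m',0}^2$ is silent for some $m\ne m'$, or that $x_{m,0}x_{m,1}$ is silent for some $m$. Theorem 1 is then false already for $L=Q=2$, whatever the value of $N$.

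**Theorem 2 (Memory Threshold).** Consider time-invariant systems. If $L=2$, or if $(M,L)=(1,3)$, then under the hypotheses of Theorem 1 the output determines all kernels. For every other $(M,L)$, every $N\ge3$ and every $W$, there is a nonzero silent system of order four.

*Proof.* For $L=2$, $\mathcal I=0$. For $(M,L)=(1,3)$, $\mathcal I$ is generated by one polynomial of degree two in $t$, so its nonzero elements all depend on $t$. Theorem 1 gives the first claim.

If $M\ge2$ and $L\ge3$, take the resultant in $t$ of the quadratics $G_{1,1}$ and $G_{2,1}$. It is a quartic form in $\mathbf x$. When $\mathbf x$ holds the input samples at some time, that time is a common root, so the resultant is silent. It is nonzero: setting $x_{1,0}=x_{2,2}=1$ and the other variables to zero gives the coprime quadratics $a(t)$ and $a(t-1)$.

If $M=1$ and $L\ge4$, use $G_{1,1}$ and $G_{1,2}$. Setting only $x_{1,0}=x_{1,3}=1$ gives the coprime quadratics $a(t)$ and $a(t-2)$. ∎

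## IV. Dimension of the Response to DPSS Input

Let $\mathcal Y_{\mathbf q,d}$ be the space of outputs of systems with multidegree $\mathbf q$, $L$ taps and drift degree at most $d$. Its dimension is the number of independent kernel combinations that the experiment determines. Write $q=\sum q_m$ and $D_{\mathbf q}=\prod(q_m+1)$. For fixed $q$, the $D_{\mathbf q}$ sum to $\binom{2M+q-1}{q}$.

**Theorem 3 (Number of Identifiable Parameters).** For $2\le L\le N$,

$$\dim\mathcal Y_{\mathbf q,d}\le D_{\mathbf q}\big(q(L-2)+d+1\big). \tag{8}$$

Assume also (H), $N\ge n_0+L-1$ and $q\le Q$.

(a) If $d\ge1$, equality holds in (8). The space of all outputs has dimension $R(L-2)+D(d+1)$.

(b) If $d=0$ and $q\ge2$, then $\dim\mathcal Y_{\mathbf q,0}\ge qD_{\mathbf q}(L-\kappa_q)$, where $\kappa_q$ depends only on $q$. For $d=0$ the space of all outputs has dimension $(R-M)L+O(1)$, with a constant depending only on $M$ and $Q$.

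*Proof.* The $(L-2)\times L$ coefficient matrix of $(G_{m,j})_j$ has full row rank at every $t\in\mathbb C$ (Appendix A). So does its $t^2$-coefficient, which is a banded matrix with rows $(-\frac12,\cos\omega,-\frac12)$. It therefore defines an exact sequence of vector bundles on the projective $t$-line,

$$0\to\mathcal O(-2)^{L-2}\to\mathcal O^L\to\mathcal E_m\to0 .$$

Here $\mathcal E_m$ has rank $2$ and degree $2(L-2)$. The bundle $\mathcal F=\bigotimes_m\operatorname{Sym}^{q_m}\mathcal E_m$ has rank $D_{\mathbf q}$ and degree $q(L-2)D_{\mathbf q}$. It is globally generated, so it is a sum of line bundles of nonnegative degree. Hence $\dim H^0(\mathcal F(d))$ equals the right side of (8).

Let $V$ be the space of forms in $\mathbf x$ of multidegree $\mathbf q$. The systems under consideration make up $H^0(V\otimes\mathcal O(d))$. A system maps to zero in $H^0(\mathcal F(d))$ exactly when it vanishes on the solutions of $G_{m,j}=0$ over $\mathbb C(t)$. By Lemma 1 this means $\phi_0=0$, or equivalently $P\in\mathcal I$. This proves (8).

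The kernel $\mathcal K$ of $V\otimes\mathcal O\to\mathcal F$ is a quotient of a sum of copies of $\mathcal O(-2)$. On a curve $H^1$ is right exact, so $H^1(\mathcal K(d))=0$ for $d\ge1$. The map on sections is then onto. Thus, as $P$ ranges over these systems,

$$\dim\{\phi_0\}=D_{\mathbf q}\big(q(L-2)+d+1\big)\qquad(d\ge1). \tag{9}$$

Under the additional hypotheses, Theorem 1 identifies $\mathcal Y_{\mathbf q,d}$ with $\{\phi_0\}$ and shows that the sum over $\mathbf q$ is direct. This gives (a).

The lower bound in (b) is proved in Appendix B. For $q=1$ the dimension is $L$, because a nonzero finite filter cannot annihilate a nonzero finite sequence. The linear terms thus contribute $ML$, while the $q=1$ term of $R$ is $2M$. Summation completes (b). ∎

**Remark 2 (Sharpness of the Record Length).** No set of samples smaller than the dimension can determine the output. For $d\ge1$, $n_0$ exceeds that dimension by $R(D-1)$, which is independent of $L$, $d$, $N$ and $W$. For $d=0$ and $Q\ge2$, the ratio of $n_0$ to the dimension tends to $R/(R-M)\le8/7$ as $L$ grows.

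**Remark 3 (Quadratic Silent Systems).** A single-input quadratic kernel with ten taps has $55$ coefficients, while (8) gives $51$. A two-input bilinear kernel with seven taps has $49$, while (8) gives $44$. Nonzero silent quadratic systems therefore exist for every $W$ and every $N\ge10$.

## V. Exact Linear Identification

Many nonlinear kernels are invisible. The next result shows that, for long enough inputs, none can imitate a linear connection.

**Theorem 4 (Exact Separation).** Let $d=0$, and assume (H) and $N\ge n_0+L-1$. Fix $n_0$ consecutive steady-state times. The output at these times determines the separate output of each multihomogeneous part of $P$. In particular, there are sequences $w^{(m,j)}$, supported on these times, such that

$$\sum_tw^{(m,j)}_t\,y_t=\gamma^{(1)}_{m,j}$$

for every time-invariant system of order at most $Q$ with $L$ taps.

*Proof.* If the observed samples vanish, then $P\in\mathcal I$ by Theorem 1. Each multihomogeneous part then lies in $\mathcal I$ and is silent. In particular $\sum_j\gamma^{(1)}_{m,j}v^{(k_m)}_{t-j}=0$ for all $t$, so every $\gamma^{(1)}_{m,j}$ vanishes. The separate outputs and the linear kernels are therefore linear functions of the observed samples. ∎

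For example, take one input, $Q=3$ and $L=50$. Then $D=10$ and $R=20$, and the theorems apply when (H) holds and $N\ge1199$. The system has $23426$ coefficients. At most $922$ independent combinations are identifiable, and they include all $50$ linear coefficients.

**Remark 4 (Nonzero Carrier Frequency).** Suppose that each input is multiplied by $\cos2\pi f_0t$, as in [1]. The output has the form $\sum_\nu e^{i\nu t}y^{(\nu)}_t$, with $J\le2Q+1$ distinct values of $e^{i\nu}$. Here $y^{(\nu)}$ is the unmodulated output of a system $P_\nu$, and $P\mapsto P_\nu$ preserves multidegree.

Theorem 4 remains true with $D,R$ replaced by $JD,JR$. To see this, run Section III in $\mathcal P^J$ with the vector $(e^{i\nu t}\phi_t^{(\nu)})_\nu$. Replace $g$ by $g\mathsf k$, where $\mathsf k=\operatorname{diag}(e^{i\nu})$ commutes with $\mathcal G$. In Lemma 3, choose the decomposition into binary forms inside the eigenspaces of $\mathsf k$. In Step 3, the span of the $F_i$ is invariant under $\mathcal G$ and $g\mathsf k$, hence under $\mathsf k$. It is thus the direct sum of its $J$ components, and the density argument applies to each. The conclusion is that every $P_\nu$ lies in $\mathcal I$, and the proof of Theorem 4 applies.

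### A. Comparison with Continuous-Time Input

The silent systems above arise because the taps lie on the lattice of the recurrence (2). Let $\psi_0,\psi_1,\dots$ be the prolate spheroidal wave functions for the interval $[-1,1]$ and a fixed bandwidth $\Omega>0$, regarded as entire functions.

**Theorem 5 (Algebraic Independence).** Let $(n_m,\tau_m)$, $1\le m\le M$, be distinct pairs with integers $n_m\ge0$ and real $\tau_m$. Then the $2M$ functions $\psi_{n_m}(x-\tau_m)$ and $\psi'_{n_m}(x-\tau_m)$ are algebraically independent over $\mathbb C(x)$.

The proof is in Appendix C. Consequently, a polynomial system with finitely many known real delays, driven by distinct untruncated $\psi_n$, is determined by its exact output on any interval.

## VI. Discussion & Conclusions

Under (H) and $N\ge n_0+L-1$, the three-term recurrence accounts for all the information that a DPSS experiment loses. The loss affects most nonlinear coefficients when the memory is long, and it affects no linear coefficient. Different channels cannot imitate one another because their concentration eigenvalues are distinct (Lemma 3).

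There are three limitations. First, the results concern exact data. No bound is given for the norms of the detectors $w^{(m,j)}$, and they may be very large for narrowband inputs. Second, the order and memory must be finite and $N$ must be large. The simulation in [1], with $N=240$ and long memory, lies outside this range. Third, the additive term $R(D-1)$ of Remark 2 and the constants $\kappa_q$ have not been optimized.

## Appendix A. The Shifted Solutions

(a) Write $(\mathcal Lf)(t)=a(t)f(t-1)+b(t)f(t)+a(t+1)f(t+1)$ and $K(u)=e^{\pm i\omega u}/u$. With $u=t-s$ and $x=t+s-N+1$,

$$a(t)-a(s+1)=-\tfrac x2(u-1),\quad a(t+1)-a(s)=-\tfrac x2(u+1),\quad b(t)-b(s)=xu\cos\omega .$$

As in Slepian's commutation identity, it follows that

$$(\mathcal L_t-\mathcal L_s)K(t-s)=xe^{\pm i\omega u}\left(\cos\omega-\tfrac12e^{i\omega}-\tfrac12e^{-i\omega}\right)=0 .$$

Multiply by $v_s^{(k_m)}$, sum over $s$, and use the symmetry of $\mathcal L$ together with (2). This shows that $\sum_sv^{(k_m)}_sK(t-s)$ solves (2) for nonintegral complex $t$. Its value at $z+t$ is $e^{\pm i\omega z}(C_{m,t}\pm iS_{m,t})$, which proves the recurrence.

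Also $C_{m,t}\pm iS_{m,t}=e^{\pm i\omega t}\rho_\pm(z+t)$, where

$$\rho_\pm(z)=\sum_s\frac{v_s^{(k_m)}e^{\mp i\omega s}}{z-s}\ne0 .$$

The ratios of consecutive terms of these two sequences tend to the distinct limits $e^{\pm i\omega}$ as $z\to\infty$. This proves independence.

(b) Only the term $s=t$ can be singular at $z=0$. It equals $v_t^{(k_m)}/z$ in $C_{m,t}$ and zero in $S_{m,t}$. For $0\le t\le N-1$, $S_{m,t}(0)$ is $\pi$ times the sum (1) without its diagonal term. It therefore equals $c_mv_t^{(k_m)}$.

(c) Fix $t\in\mathbb C$, and suppose that a nontrivial combination of the linear forms $G_{m,j}(t,\cdot)$ vanishes. Let $j_0$ and $j_1$ be the least and greatest indices used. The coefficients of $x_{m,j_0-1}$ and $x_{m,j_1+1}$ give $a(t-j_0+1)=a(t-j_1)=0$. Hence $j_1-j_0+1=N$, which is impossible because $L-2<N$. The coefficient matrix thus has full row rank for every $t$.

By the Smith normal form, it extends to a square matrix invertible over $\mathbb C[t]$. So $\mathbb C[t,\mathbf x]/\mathcal I$ is a polynomial ring over $\mathbb C[t]$ and has no torsion. By (a), $\phi_0=0$ exactly when $P$ vanishes on the solution space of the $G_{m,j}$ over $\mathbb C(t)$. This holds exactly when $f(t)P\in\mathcal I$ for some nonzero polynomial $f$, and hence exactly when $P\in\mathcal I$. ∎

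## Appendix B. Lower Bound for Time-Invariant Systems

The plan is to find a short filter that turns every response with linear drift into a time-invariant response, and then to apply (9).

List the channels of $\mathbf q$ with multiplicity as $m_1,\dots,m_q$. For a Laurent polynomial $h=\sum h_{\mathbf j}X_1^{j_1}\cdots X_q^{j_q}$, put

$$[h]=\sum_{\mathbf j}h_{\mathbf j}\prod_{i=1}^qu_{m_i,-j_i}(z),\qquad \tau=z-\tfrac{N-1}2 .$$

Let $\mathcal B(L)$ consist of the $[h]$ with all exponents in $[0,L-1]$. Under the hypotheses of Theorem 3(b), $\dim\mathcal Y_{\mathbf q,0}=\dim\mathcal B(L)$.

Put $\delta_i=X_i\partial_{X_i}$ and $p_i=\cos\omega-\frac12(X_i+X_i^{-1})$. Expanding Lemma 1(a) in powers of $\tau$ gives

$$\tau^2[T_i^{(2)}h]+\tau[T_i^{(1)}h]+[T_i^{(0)}h]=0, \tag{10}$$

where, with products read as compositions,

$$T_i^{(2)}=p_i,\qquad T_i^{(1)}=-2\sqrt{p_i}\,\delta_i\sqrt{p_i},\qquad T_i^{(0)}=\sqrt{p_i}\,(\delta_i^2+I_i)\sqrt{p_i}.$$

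The function $I_i$ is defined by

$$p_i^2I_i=\tfrac14\big((\delta_ip_i)^2-p_i(\delta_i^2p_i)-N^2p_i^2\big)+\big(\tfrac14N^2\cos\omega-\theta_{k_{m_i}}\big)p_i .$$

The square roots and denominators cancel, so these operators have Laurent polynomial coefficients.

Call such an operator $\mathcal D$ *good* if there is another one, $\mathcal D'$, with $\tau[\mathcal Dh]=[\mathcal D'h]$ for all $h$. The good operators form a right ideal.

Let $\mathcal D_{kl}=T_1^{(k)}T_2^{(l)}-T_1^{(l)}T_2^{(k)}$. Operators with different subscripts $i$ commute. Eliminating the highest or the lowest term between the cases $i=1,2$ of (10) gives

$$\tau[\mathcal D_{21}h]=[\mathcal D_{02}h],\qquad\tau[\mathcal D_{02}h]=[\mathcal D_{10}h].$$

Set $p=p_1p_2$, $\delta=\delta_1-\delta_2$ and $\sigma=\delta_1+\delta_2$. The two good operators just found are

$$\mathcal D_{21}=2\sqrt p\,\delta\sqrt p,\qquad\mathcal D_{02}=\sqrt p\,(\delta\sigma+I_1-I_2)\sqrt p .$$

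The operator $p^{-1/2}\sigma p^{3/2}$ has Laurent polynomial coefficients. Hence

$$Z=\mathcal D_{02}\,p-\tfrac12\mathcal D_{21}\,p^{-1/2}\sigma p^{3/2}=p^2(I_1-I_2)$$

is good, and it is multiplication by a Laurent polynomial. If a Laurent polynomial $f$ is good, so is $\mathcal D_{21}f-f\mathcal D_{21}=2p\,(\delta f)$. Thus all the Laurent polynomials $(p\delta)^kZ$ are good.

Substitute $X_2=Y/X_1$ and work over the algebraic closure of $\mathbb C(Y)$. Then $\delta=X_1\partial_{X_1}$, and $Z$ has exponents in $[-4,4]$. At a zero of $p_1$, $Z=-\frac14p_2^2\sin^2\omega\ne0$. At a zero of $p_2$, $Z=\frac14p_1^2\sin^2\omega\ne0$. So every zero of $Z$ has multiplicity at most eight, and the vector field $p\delta$ does not vanish there. Therefore the $(p\delta)^kZ$, $0\le k\le8$, have no common zero. Euclid's algorithm, followed by clearing denominators, produces a nonzero good polynomial in $X_1X_2$.

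The same holds for every product $X_iX_k$ with $i<k$. Modulo the ideal of good Laurent polynomials, all these products are therefore algebraic over $\mathbb C$, of bounded degree. So is their product $(X_1\cdots X_q)^{q-1}$. Writing now $Y=X_1\cdots X_q$, one obtains a nonzero polynomial $\chi$ such that $\chi(Y)$ is good.

The number of operations above, and the degrees entering them, are bounded in terms of $q$ alone. The same is thus true of $\deg\chi$ and of the exponents in the associated operator $\mathcal D'$.

Define the delay $(\mathsf Sf)(z)=g^{-1}f(z-1)$. By (4), $\mathsf S[h]=[Yh]$, and so

$$\chi(\mathsf S)(\tau[h])=\tau[\chi(Y)h]-[Y\chi'(Y)h].$$

For an integer $c\ge0$ depending only on $q$, the operator $\mathsf S^c\chi(\mathsf S)$ therefore maps $\mathcal B(L')+\tau\mathcal B(L')$ into $\mathcal B(L'+2c)$.

This map is injective. Since $q\ge2$, a nonzero element of its domain vanishes at infinity and hence has a pole. Take a pole with greatest real part. The highest power of $\mathsf S$ moves it to a point where no other term has a pole.

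By (9) with $d=1$ and $L'=L-2c\ge2$,

$$\dim\mathcal B(L)\ge D_{\mathbf q}\big(q(L-2c-2)+2\big).$$

Take $\kappa_q=2c+2$. For $L<\kappa_q$ the required bound is trivial. ∎

## Appendix C. Continuous-Time Prolate Functions

By [3], $\psi_n$ is an eigenfunction of $\mathcal L=\partial_x(1-x^2)\partial_x-\Omega^2x^2$, and

$$S_n(x):=\int_{-1}^1\frac{\sin\Omega(x-s)}{x-s}\psi_n(s)\,ds=\pi\Lambda_n\psi_n(x),$$

where the $\Lambda_n$ are distinct and positive. Define $C_n$ off $[-1,1]$ by replacing sine with cosine. For $K(u)=e^{\pm i\Omega u}/u$,

$$(\mathcal L_x-\mathcal L_s)K(x-s)=-(x+s)\big[(uK)''+\Omega^2uK\big]_{u=x-s}=0 .$$

Integration by parts shows that $C_n$ solves the same equation as $\psi_n$. By Plemelj's formula,

$$C_n(x+i0)-C_n(x-i0)=-2i\Lambda_n^{-1}S_n(x),\qquad-1<x<1. \tag{11}$$

In particular, $C_n$ and $S_n$ are independent solutions.

Let $P$ be a polynomial relation among $x$ and the $2M$ functions of Theorem 5. Put

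$$u_m(x)=\alpha_mC_{n_m}(x-\tau_m)+\beta_mS_{n_m}(x-\tau_m).$$

Let $\Sigma\subset\mathbb C^{2M}$ be the algebraic set of $(\boldsymbol\alpha,\boldsymbol\beta)$ for which $P(x,\mathbf u,\mathbf u')$ vanishes on the connected domain $\mathbb C\setminus\bigcup_m[\tau_m-1,\tau_m+1]$. It contains the point $\alpha_m=0$, $\beta_m=1/(\pi\Lambda_{n_m})$. Let $\mathcal H\subset\mathcal G$ be its stabilizer.

Near infinity, $u_m$ and $u_m'$ each have the form

$$(\alpha_m-i\beta_m)e^{i\Omega x}\rho_+(x)+(\alpha_m+i\beta_m)e^{-i\Omega x}\rho_-(x),$$

with $\rho_\pm$ holomorphic at infinity. So $P(x,\mathbf u,\mathbf u')=\sum_ke^{ik\Omega x}F_k(x)$, with each $F_k$ meromorphic at infinity. Growth along the imaginary axis shows that this sum vanishes only if every $F_k$ does. The quarter turn multiplies $F_k$ by $i^k$. Hence it belongs to $\mathcal H$.

Next, continue the identity from the upper to the lower half-plane through a real point $x_0$ that is not an endpoint. By (11), $\Sigma$ is mapped into itself by the map that replaces $\beta_m$ with $\beta_m-2i\alpha_m/\Lambda_{n_m}$ for those $m$ with $|x_0-\tau_m|<1$. Since $\Sigma$ is algebraic, it is preserved by the whole one-parameter group through this unipotent map. The Lie algebra of $\mathcal H$ therefore contains

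$$\sum_{m:\,|x_0-\tau_m|<1}\Lambda_{n_m}^{-1}\mathsf e_m .$$

The indicator functions of distinct translates of $(-1,1)$ are linearly independent off their endpoints, as is seen by starting from the rightmost one. Varying $x_0$ thus gives $\sum_{m:\,\tau_m=\tau}\Lambda_{n_m}^{-1}\mathsf e_m$ for each delay $\tau$. Conjugation by the quarter turn gives the same sum with $\mathsf f_m$. For a fixed delay the $\Lambda_{n_m}$ are distinct and positive, so Lemma 2 yields $\mathcal H=\mathcal G$.

The set $\Sigma$ now contains a dense orbit, so $\Sigma=\mathbb C^{2M}$. At each nonreal $x$ the Wronskians are nonzero, and $(\mathbf u(x),\mathbf u'(x))$ takes every value in $\mathbb C^{2M}$. Hence $P=0$. ∎
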